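\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{numbers,sort&compress}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newenvironment{Proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{An Optimal Multilevel Preconditioner on Arbitrary Tensor-Product Meshes for Time-Space Caputo-Riesz Fractional Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that finite element (FE) discretizations of fractional diffusion, with homogeneous Dirichlet data on an interval or a box, can be preconditioned optimally on every tensor-product mesh. No condition is placed on grading, neighboring cell sizes, aspect ratios or polynomial degrees.
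First, for any partition of an interval into $M$ cells, we construct at most $5M$ generators of the linear FE space that are stable in all Sobolev norms of order between $0$ and $1$ at once, with absolute constants.
Second, we derive a preconditioner that is applied in $\Oh(N)$ operations for $N$ unknowns. For the Riesz operator and the integral fractional Laplacian, the preconditioned matrix of each time step has a condition number bounded in terms of the dimension alone. For the all-at-once Galerkin discretization of the time-space Caputo-Riesz equation, on any temporal mesh, the bound depends in addition only on the Caputo order.
Finally, for multilinear elements and the Riesz operator, we prove that the dense system of each time step can be solved to relative energy error $\varepsilon$ in $\Oh(N\log^3(1/\varepsilon))$ exact arithmetic operations, after one sort of the nodes in each direction. The constant again depends only on the dimension.
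\end{abstract}

\end{frontmatter}

\section{Introduction}

Solutions of fractional diffusion equations are usually singular in two places, even for smooth data: (i) at the boundary, where they behave like a fractional power of the distance \cite{RS}, and (ii) at the initial time \cite{SOG}. Accurate discretizations therefore use strongly graded meshes, long thin elements and high polynomial degrees \cite{FMMS}. These choices destroy the Toeplitz structure and the shape regularity on which the theory of fast solvers rests.

On uniform meshes, Pang and Sun develop a multigrid method \cite{PS}, and Huang et al.\ prove optimal bounds for a sine transform preconditioner \cite{HLNS}. Yue et al.\ introduce a fully finite element (FE) scheme for the time-space Caputo-Riesz equation \cite{Yue}. For a uniform spatial mesh they bound its condition number by $1+\Oh(\tau^\alpha h^{-2\beta})$, and they analyze a two-grid algebraic multigrid method under a lower bound on $\tau^\alpha h^{-2\beta}$. On locally refined meshes, Faustmann et al.\ analyze multilevel diagonal scaling \cite{FMP}, Borthagaray et al.\ construct a BPX preconditioner that is robust in the fractional order \cite{BNWX}, and Gimperlein et al.\ use operators of opposite order \cite{GSU}. Recently, Faustmann et al.\ prove uniform contraction of a V-cycle on adaptive meshes \cite{FHMP}. To our knowledge, all such optimality theorems need shape-regular meshes, which in one dimension means comparable neighboring cells.

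For strongly nonuniform one-dimensional meshes, Chen et al.\ compute the stiffness matrix explicitly \cite{CSW}, and practical solvers are proposed in \cite{LMSWK,DKMT,KF}. For second-order operators, tensor-product multilevel methods are known to handle anisotropic coefficients \cite{GO} and the particular gradings arising in the $p$-version \cite{BSS,BCCD}. We know of no preconditioner with linear cost whose condition number has been bounded on all tensor-product meshes. For fractional diffusion we know of none even on an interval.

We consider the time-space Caputo-Riesz fractional diffusion equation (CR-FDE)
\begin{align}
&{}_0^CD_t^\alpha u+\mathcal Lu=f \quad\text{in }\Omega\times(0,T],\label{eq:pde}\\
&u=0\quad\text{in }(\R^d\setminus\Omega)\times(0,T],\qquad u(\cdot,0)=u_0,\label{eq:bc}
\end{align}
where $\Omega\subset\R^d$ is a box and ${}_0^CD_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$. The operator $\mathcal L$ is the Riesz operator or the integral fractional Laplacian, with respective Fourier symbols
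\begin{equation}\label{eq:symbols}
\sum_{i=1}^dk_i|\xi_i|^{2\beta_i}\quad\text{and}\quad|\xi|^{2\beta},\qquad k_i>0,\quad \beta_i,\beta\in(0,1].
\end{equation}
The equation of \cite{Yue} is the case $d=1$, $\beta\in(1/2,1)$.

We construct a linear-cost preconditioner for the systems of that scheme. On all tensor-product meshes, and for all polynomial degrees, orders and time steps, its condition number is bounded in terms of $d$ alone (Theorem~\ref{thm:cond} and Corollary~\ref{cor:step}). It extends to an all-at-once Galerkin discretization, with a bound that also depends on $\alpha$ (Corollary~\ref{cor:spacetime}). For the Riesz operator and multilinear elements it gives a complete solver of linear complexity at fixed accuracy (Theorem~\ref{thm:solver}).

The obstacle is that, on general meshes, the fractional stiffness matrix is not spectrally equivalent to a power of the discrete Laplacian (Remark~\ref{rem:power}). Results for $L^2$ and $H^1$ therefore cannot be interpolated. The reason is that a tiny group of cells between two long ones acts as a jump over a whole range of scales. We keep such a jump untouched while coarsening, and represent it by a single generator whose weight involves two lengths.

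Several ingredients are borrowed. Differences of normalized B-splines occur in the $L^2$ tight frames of Chui et al.\ \cite{CHS}. Our nodal functionals combine those of Scott and Zhang \cite{SZ} with the dual basis of Wohlmuth \cite{Woh}. The tensor-product argument follows Griebel and Oswald \cite{GO} and the fictitious space lemma \cite{Nep}. The reduction to degree one uses \cite{Can,PR} and a polynomial-preserving average as in \cite{BDM}.

Section 2 collects auxiliary results and describes the discrete systems. Section 3 constructs the generators and proves their stability. The condition number is estimated in Section 4, operations are counted in Section 5, and Section 6 concludes.

\section{Fully discrete finite element scheme on arbitrary meshes}

We write $a\lesssim b$ or $a=\Oh(b)$ if $a\le Cb$ with an \emph{absolute} constant $C$, and $a\simeq b$ if $a\lesssim b\lesssim a$. Dependence on the dimension is shown as $\Oh_d$. Symmetric matrices are compared as quadratic forms. FE functions are extended by zero, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ on the whole space, and $\hat f$ is the unitary Fourier transform. A \emph{scale} is a number $s=2^j$, $j\in\mathbb Z$.

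\subsection{Reminder about energies and auxiliary inequalities}

\begin{Definition}(Admissible symbol)
An even function $\Psi:\R\setminus\{0\}\to(0,\infty)$ is admissible if $\Psi(\xi)$ is nondecreasing and $\Psi(\xi)/\xi^2$ is nonincreasing for $\xi>0$. Its energy is $\E_\Psi(f)=\int_\R\Psi|\hat f|^2d\xi$.
\end{Definition}

The symbols $|\xi|^{2\beta}$, $0\le\beta\le1$, and their positive combinations are admissible. For a length $\ell>0$, define the quadratic form
\begin{equation}\label{eq:K}
K_\ell(f)=\inf_{f=f_0+f_1}\big(\|f_0\|^2+\ell^2\|f_1'\|^2\big)\simeq\int_\R\min\{1,\ell^2\xi^2\}|\hat f|^2d\xi,
\end{equation}
where $f_0\in L^2(\R)$ and $f_1\in H^1(\R)$. The equivalence follows by minimizing at each frequency, which gives the multiplier $\ell^2\xi^2/(1+\ell^2\xi^2)$.

\begin{Lemma}(Least concave majorant, see \cite{BS}, Section II.5, and \cite{BL}, Section 5.4)\label{lem:concave}
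For every admissible $\Psi$ there are $c_0,c_1\ge0$ and a nonnegative measure $\mu$ on $(0,\infty)$ such that
\[
\Psi(\xi)\le c_0+c_1\xi^2+\int\min\{1,\ell^2\xi^2\}\,d\mu(\ell)\le2\Psi(\xi),\qquad\xi\ne0.
\]
\end{Lemma}

The symbol $1$ is the limit of $\min\{1,\ell^2\xi^2\}$ as $\ell\to\infty$, and $\xi^2$ is the limit of $\ell^{-2}\min\{1,\ell^2\xi^2\}$ as $\ell\to0$. Hence an inequality whose two sides are linear and monotone in $\Psi$ only needs to be proved for $K_\ell$, uniformly in $\ell$.

\begin{Lemma}(see \cite{Can,PR} and \cite{BCD})\label{lem:GL}
Let $v$ be a polynomial of degree at most $p$ on an interval $e$, and let $\mathcal Iv$ be its piecewise linear interpolant at the $p+1$ Legendre-Gauss-Lobatto points of $e$. Then, uniformly in $p\ge1$,
\[
\|\mathcal Iv\|_{L^2(e)}\simeq\|v\|_{L^2(e)},\qquad\|(\mathcal Iv)'\|_{L^2(e)}\simeq\|v'\|_{L^2(e)}.
\]
Moreover, the ratio of adjacent gaps between these points is bounded by an absolute constant.
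\end{Lemma}

The next two estimates are standard, and we include their short proofs.

\begin{Lemma}(Almost orthogonality)\label{lem:orth}
Let $f_\lambda$ be finitely many functions with scales $s_\lambda$ and centers $z_\lambda$. Suppose that every interval of length $s$ contains $\Oh(1)$ centers of scale $s$, counted with multiplicity. Suppose also that $f_\lambda$ is supported in $J_\lambda=[z_\lambda-30s_\lambda,z_\lambda+30s_\lambda]$, has integral zero, and has total variation $\Oh(s_\lambda^{-1/2})$ on $\R$. Then
\[
\Big\|\sum_\lambda c_\lambda f_\lambda\Big\|^2\lesssim\sum_\lambda c_\lambda^2,\qquad\sum_\lambda(g,f_\lambda)^2\lesssim\|g\|^2 .
\]
\end{Lemma}

\begin{Proof}
The primitive of $f_\lambda$ is continuous, supported in $J_\lambda$ and of size $\Oh(s_\lambda^{1/2})$. Integration by parts gives $|(f_\lambda,f_\nu)|\lesssim s_\lambda^{1/2}|Df_\nu|(J_\lambda)$, where $|Df_\nu|$ is the variation measure.

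Let $s\le s'$. For fixed $\nu$ of scale $s'$, the sum over all $\lambda$ of scale $s$ is $\Oh((s/s')^{1/2})$, because these $J_\lambda$ have bounded overlap. For fixed $\lambda$ of scale $s$, only $\Oh(1)$ indices $\nu$ of scale $s'$ contribute, and their sum has the same bound. Thus the Gram matrix has bounded absolute row sums. This proves the first inequality, and the second is its dual.
\end{Proof}

\begin{Lemma}(Sparse families)\label{lem:sparse}
Suppose that finitely many intervals $J_\lambda$ contain sets $Z_\lambda$ with $|J_\lambda|\lesssim|Z_\lambda|$ and $\sum_\lambda\one_{Z_\lambda}\lesssim1$. Write $\langle g\rangle_J$ for the mean of $|g|$ over $J$. Then
\[
\sum_\lambda|J_\lambda|\langle g\rangle_{J_\lambda}^2\lesssim\|g\|^2,\qquad\Big\|\sum_\lambda c_\lambda\one_{J_\lambda}\Big\|^2\lesssim\sum_\lambda|J_\lambda|c_\lambda^2 .
\]
\end{Lemma}

\begin{Proof}
Let $g^*$ be the uncentered Hardy-Littlewood maximal function. Since $\langle g\rangle_{J_\lambda}\le g^*$ on $Z_\lambda$, the first sum is $\lesssim\sum_\lambda\int_{Z_\lambda}(g^*)^2\lesssim\|g\|^2$. The second inequality follows by duality and the Cauchy-Schwarz inequality.
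\end{Proof}

\subsection{The fully discrete scheme}

Partition the $i$-th side of $\Omega$ into cells in any way, and give each cell any degree $p\ge1$. Let $V_i\ne\{0\}$ be the space of continuous piecewise polynomials that vanish at both ends. We use its Lagrange basis at the Gauss-Lobatto points of the cells. Put $V=V_1\otimes\cdots\otimes V_d$ and $N=\dim V$.

In time, the scheme of \cite{Yue} uses continuous piecewise linear trial functions and piecewise constant test functions. Its derivation does not involve the spatial mesh. With time step $\tau_n$, the $n$-th step is the system
\begin{equation}\label{eq:system}
C^nU^n=G^n,\qquad C^n=M_h+\sigma_nA_h,\qquad\sigma_n=\tfrac12\Gamma(3-\alpha)\tau_n^\alpha .
\end{equation}
Here $M_h$ is the mass matrix, $A_h$ is the Galerkin matrix of $\mathcal L$ on $V$, and $G^n$ contains the source and history terms. For $d=1$ and the symbol $|\xi|^{2\beta}$, $C^n$ is the matrix of $\E_\Psi$ with $\Psi=1+\sigma_n|\xi|^{2\beta}$.

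\section{A multilevel generating system and its stability}

In this section $d=1$ and all degrees equal one. Let $X=\{a=x_0<\cdots<x_M=b\}$, $M\ge2$, be the set of \emph{nodes}, and let $V_h$ be the FE space. We regard the two exterior half-lines as cells of infinite length, so that every $u\in V_h$ is affine on every cell.

\subsection{Construction of the generators}

For each node $x$, fix a longest adjacent cell $e(x)$. We call $x$ an \emph{$s$-anchor} if $|e(x)|\ge s$, and we say that $x$ \emph{expires at $s$} if $s\le|e(x)|<2s$. The end points $a,b$ are anchors at every scale, and each interior node expires exactly once.

\begin{Algorithm}\label{alg:coarsen} Coarsening of an arbitrary mesh.
\begin{description}
\item[Step 1] Set $X_s=X$ for all scales $s$ not exceeding the smallest cell length.
\item[Step 2] Given $X_s$, form $X_{2s}\subset X_s$ as follows.
\begin{description}
\item[2.1] Keep all $2s$-anchors.
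\item[2.2] Visit the other points of $X_s$ from left to right. Keep a point if its distance from every point kept so far, including the anchors, is at least $2s$.
\end{description}
\end{description}
\end{Algorithm}

We have $X_s=\{a,b\}$ for $s>b-a$. Intervals between consecutive points of $X_s$ are called \emph{$s$-elements}, and an $s$-element is \emph{short} if its length is less than $s$. Points of $X_s$ that are not $s$-anchors are \emph{$s$-free}. Thus each point of $X_s$ is exactly one of the following: $s$-free, expiring at $s$, or a $2s$-anchor.

\begin{Lemma}\label{lem:mesh}
The sets $X_s$ have the following properties.
\begin{enumerate}
\item An $s$-element is either a cell of length at least $s$, or it has length less than $5s$ and consists of cells shorter than $s$.
\item Both $s$-elements adjacent to an $s$-free point have lengths in $[s,5s)$.
\item Each end point $x$ of a short $s$-element is an $s$-anchor, and $e(x)$ lies outside that element. A half-open interval of length $s$ contains at most two points of $X_s$.
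\item There are at most $2M$ pairs $(x,s)$ with $x$ an $s$-free point.
\end{enumerate}
\end{Lemma}

\begin{Proof}
A bounded cell of length at least $s$ has two $s$-anchors as end points, so it is an $s$-element. Every point of $X_{s/2}$ is at distance less than $s$ from $X_s$. Hence every node is at distance less than $s+s/2+\cdots=2s$ from $X_s$. If an $s$-element $[l,r]$ has length at least $5s$, then $[l+2s,r-2s]$ contains no node, so it lies in a cell of length at least $s$. This proves property 1.

Property 2 follows from property 1 and Step 2.2. It shows that an end point $x$ of a short element is an anchor. The cell $e(x)$ is too long to lie inside that element. In particular, two short elements are never adjacent, which proves property 3.

The intervals $(x-s/2,x+s/2)$ around the $s$-free points are disjoint and are covered by cells shorter than $s$. So there are at most $\sum_{|e|<s}|e|/s$ such points. For each bounded cell $e$, the sum of $|e|/s$ over the scales $s>|e|$ is at most $2$. This proves property 4.
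\end{Proof}

For an interior point $x\in X_s$, let $\phi_x\in V_h$ be its hat function on the mesh $X_s$, and put $m_x=\int\phi_x$. The scale will be clear from the context.

\begin{Definition}(Generators)\label{def:gen}
The generators of scale $s$ are the following functions.
\begin{description}
\item[(a)] For each $s$-element $E=[l,r]$ with at least one $s$-free end point, take
\[
\psi_E=s\Big(\frac{\phi_l}{m_l}-\frac{\phi_r}{m_r}\Big),
\]
omitting the term of an end point that is not $s$-free.
\item[(b)] For each $x$ that expires at $s$ and is not an end point of a short $s$-element, take $\phi_x$.
\item[(c)] For each short $s$-element with an end point that expires at $s$, choose one such end point $x$ and call the other end point $x'$. Take $\phi_x$, which we call a \emph{steep} generator. If $x'$ also expires at $s$, take $\phi_x+\phi_{x'}$ as well.
\end{description}
All generators that are not steep are called \emph{regular}.
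\end{Definition}

Denote the generators of all scales by $\psi_\lambda$, $\lambda\in\Lambda$, and their scales by $s_\lambda$. There are at most $4M$ of type (a), and $M-1$ of types (b) and (c) together. Hence $|\Lambda|\le5M$.

Put $\delta_\lambda=|x-x'|$ for a steep generator and $\delta_\lambda=s_\lambda$ for a regular one. The weight of $\psi_\lambda$ is
\begin{equation}\label{eq:weight}
\omega_\lambda(\Psi)=s_\lambda\Psi(1/s_\lambda)+\int_{\delta_\lambda}^{s_\lambda}\Psi(1/r)\,dr .
\end{equation}
For example, dropping the index,
\begin{equation}\label{eq:powerweight}
\omega(|\xi|^{2\beta})=s^{1-2\beta}+\frac{\delta^{1-2\beta}-s^{1-2\beta}}{2\beta-1},
\end{equation}
with the value $1+\log(s/\delta)$ at $\beta=1/2$.

\subsection{Simultaneous stability in all admissible energies}

\begin{Theorem}\label{thm:frame}
For every mesh $X$ there are linear functionals $c_\lambda$ on $V_h$, depending only on $X$, such that $u=\sum_\lambda c_\lambda(u)\psi_\lambda$ for all $u\in V_h$. For every admissible $\Psi$,
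\begin{align}
\E_\Psi\Big(\sum_\lambda b_\lambda\psi_\lambda\Big)&\lesssim\sum_\lambda\omega_\lambda(\Psi)b_\lambda^2&&\text{for all }(b_\lambda)\in\R^\Lambda,\label{eq:synth}\\
\sum_\lambda\omega_\lambda(\Psi)c_\lambda(u)^2&\lesssim\E_\Psi(u)&&\text{for all }u\in V_h.\label{eq:anal}
\end{align}
\end{Theorem}

\begin{Proof}
For the symbol $\min\{1,\ell^2\xi^2\}$, the weight \eqref{eq:weight} equals $\ell^2/\delta$ if $\ell\le\delta$, equals $2\ell-\delta$ if $\delta\le\ell\le s$, and equals $2s-\delta$ if $\ell\ge s$. It therefore lies between $W_\lambda$ and $2W_\lambda$, where
\begin{equation}\label{eq:W}
W_\lambda=\min\{s_\lambda,\ell,\ell^2/\delta_\lambda\}=\min\{r_\lambda,\ell^2/r_\lambda\},\qquad r_\lambda=\min\{s_\lambda,\max\{\delta_\lambda,\ell\}\}.
\end{equation}
By \eqref{eq:K} and Lemma~\ref{lem:concave}, it suffices to prove \eqref{eq:synth} and \eqref{eq:anal} with $K_\ell$ and $W_\lambda$ in place of $\E_\Psi$ and $\omega_\lambda(\Psi)$, for functionals that do not depend on $\ell$. Regular and steep generators can be treated separately. We use five steps.

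\emph{Step 1: estimate \eqref{eq:synth} for regular generators.}
As the center $z_\lambda$ of a generator of scale $s$, take a point of $X_s$ where it is nonzero. By Lemma~\ref{lem:mesh}, these centers satisfy the counting hypothesis of Lemma~\ref{lem:orth}. The same lemma shows that a regular generator is supported within distance $10s$ of its center, has at most three affine pieces on its support, and satisfies $|\psi_\lambda|\le1$ and $|\psi_\lambda'|\le2/s$. Note here that $\phi_x+\phi_{x'}$ is constant on the short element. Lemma~\ref{lem:orth}, applied to $s_\lambda^{1/2}\psi_\lambda'$, gives
\begin{equation}\label{eq:H1}
\Big\|\sum_{\rm regular}b_\lambda\psi_\lambda'\Big\|^2\lesssim\sum_{\rm regular}b_\lambda^2/s_\lambda .
\end{equation}
We also claim that
\begin{equation}\label{eq:L2}
\Big\|\sum_{\rm regular}b_\lambda\psi_\lambda\Big\|^2\lesssim\sum_{\rm regular}s_\lambda b_\lambda^2 .
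\end{equation}
Generators of type (a) with two free end points have integral zero, so Lemma~\ref{lem:orth} applies to $s_\lambda^{-1/2}\psi_\lambda$. Every other regular generator has an $s$-anchor $x$ in its support, and is bounded in modulus by the indicator of $J_\lambda=[x-10s,x+10s]$. Put
\[
Z_\lambda=\{y\in e(x):s/2<|y-x|<s\}.
\]
For a fixed $x$, these sets are disjoint for different scales. Each pair $(x,s)$ is used $\Oh(1)$ times, and a cell has at most two end points. So Lemma~\ref{lem:sparse} applies, and \eqref{eq:L2} follows.

Now put the terms with $s_\lambda\le\ell$ into $f_0$ and the others into $f_1$ in \eqref{eq:K}. Estimates \eqref{eq:H1} and \eqref{eq:L2} give the required bound.

\emph{Step 2: estimate \eqref{eq:synth} for steep generators.}
A steep generator $\phi_x$ is supported on the union of $e(x)$, whose length is in $[s,2s)$, and an interval of length $\delta<s$. Each node expires once, so each cell occurs as $e(x)$ for at most two steep generators. Therefore:
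\begin{quote}
$(*)$ For any radii $0<\rho_\lambda\lesssim s_\lambda$, the intervals $J_\lambda=[x-\rho_\lambda,x+\rho_\lambda]$ of the steep generators satisfy the hypothesis of Lemma~\ref{lem:sparse}, with $Z_\lambda=J_\lambda\cap e(x)$.
\end{quote}
Put the terms with $s\le\ell$ into $f_0$. By $(*)$, their sum has squared norm $\lesssim\sum s_\lambda b_\lambda^2=\sum W_\lambda b_\lambda^2$.

If $s>\ell$, then $r=\max\{\delta,\ell\}$. Let $\tilde\phi_x$ be the hat function obtained from $\phi_x$ by widening its steep side to length $r$. It need not belong to $V_h$. We have $\tilde\phi_x=\phi_x$ if $\ell\le\delta$, and in all cases
\[
|\phi_x-\tilde\phi_x|\le\one_{[x-r,x+r]},\qquad|\tilde\phi_x'|\le s^{-1}\one_{e(x)}+r^{-1}\one_{[x-r,x+r]} .
\]
Put $b_\lambda(\phi_x-\tilde\phi_x)$ into $f_0$ and $b_\lambda\tilde\phi_x$ into $f_1$. By $(*)$, these terms contribute at most a constant times
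\[
\sum b_\lambda^2\big(r_\lambda\one_{\{\ell>\delta_\lambda\}}+\ell^2/r_\lambda\big)\le2\sum W_\lambda b_\lambda^2 .
\]
This completes the proof of \eqref{eq:synth}.

\emph{Step 3: the coefficient functionals.}
Let $Q_I$ be the $L^2(I)$ projection onto affine functions. For $f\in L^2_{\rm loc}(\R)$, let $P_sf$ be the continuous function on $[a,b]$ that is affine on each $s$-element and has the following values at $x\in X_s$.
\begin{itemize}
\item If $x$ is an $s$-anchor, then $P_sf(x)=Q_If(x)$, where $I\subset e(x)$ is the interval of length $s$ with end point $x$.
\item If $x$ is $s$-free, with $s$-elements $E_-$ to its left and $E_+$ to its right, then
\begin{equation}\label{eq:free}
m_xP_sf(x)=\tfrac12|E_-|\,Q_{E_-}f(x)+\tfrac12|E_+|\,Q_{E_+}f(x).
\end{equation}
\end{itemize}
The operator $P_s$ reproduces affine functions. For $x\in X_s$, the value $P_sf(x)$ is the integral of $f$ against a kernel of size $\Oh(1/s)$. This kernel has at most two affine pieces and is supported within distance $5s$ of $x$.

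Let $u\in V_h$. Then $P_su(x)=u(x)$ at every $s$-anchor. In particular $P_su\in V_h$, with $P_su=u$ for small $s$ and $P_su=0$ for large $s$. Hence
\[
u=\sum_sd_s,\qquad d_s=P_su-P_{2s}u=\sum_{x\ s\text{-free}}d_s(x)\phi_x+\sum_{x\text{ expires at }s}d_s(x)\phi_x ,
\]
because $d_s$ vanishes at the $2s$-anchors.

The second sum is a combination of generators of types (b) and (c). In case (b) the coefficient is $d_s(x)$. In case (c), the steep generator receives $d_s(x)-d_s(x')$, and $\phi_x+\phi_{x'}$ receives $d_s(x')$. If the latter generator is absent, then $x'$ is a $2s$-anchor and $d_s(x')=0$.

For the first sum, write $v=P_{2s}u$. On a $2s$-element $E'$ with left end point $y$, define
\[
F_{E'}(z)=\tfrac12|E'|(v-Q_{E'}u)(y)+\int_y^z(u-v).
\]
For an $s$-element $E=[l,r]\subset E'$, define the flux
\begin{equation}\label{eq:flux}
\begin{aligned}
\Phi_E&=F_{E'}(l)+\tfrac12|E|(Q_Eu-v)(l)\\
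&=F_{E'}(r)-\tfrac12|E|(Q_Eu-v)(r).
\end{aligned}
\end{equation}
The two expressions agree because $\int_E(u-v)=\int_E(Q_Eu-v)$, and the trapezoidal rule is exact for the last integral.

Let $x$ be $s$-free, and let $E'_\pm$ be the $2s$-elements containing $E_\pm$. By \eqref{eq:free} and \eqref{eq:flux},
\[
\Phi_{E_+}-\Phi_{E_-}=m_xd_s(x)+F_{E'_+}(x)-F_{E'_-}(x).
\]
The last difference vanishes if $E'_+=E'_-$. Otherwise $x$ is $2s$-free, and the trapezoidal rule on $E'_-$ gives
\[
F_{E'_+}(x)-F_{E'_-}(x)=\tfrac12|E'_+|(v-Q_{E'_+}u)(x)+\tfrac12|E'_-|(v-Q_{E'_-}u)(x).
\]
This is zero by \eqref{eq:free} at scale $2s$. Thus $m_xd_s(x)=\Phi_{E_+}-\Phi_{E_-}$, and summation by parts yields
\[
\sum_{x\ s\text{-free}}d_s(x)\phi_x=\sum_E\frac{\Phi_E}{s}\,\psi_E ,
\]
where $E$ runs over the elements in Definition~\ref{def:gen}(a). This defines all the $c_\lambda$, and $u=\sum_\lambda c_\lambda(u)\psi_\lambda$.

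\emph{Step 4: estimate \eqref{eq:anal} for regular generators.}
A regular coefficient is either $\Phi_E/s$, or $d_s(x)$ for a node $x$ expiring at $s$. These formulas make sense for every $f\in L^2_{\rm loc}(\R)$ in place of $u$, and they vanish when $f$ is affine.

They are also local. In the first case $E$ has a free end point, so neither $E$ nor $E'$ is a cell, and $s\le|E|\le|E'|<10s$. In the second case, either $x\in X_{2s}$, or $x$ is interior to a $2s$-element, whose length is then less than $10s$. Consequently $c_\lambda(f)=(f,g_\lambda)$, where $g_\lambda$ has $\Oh(1)$ affine pieces, has size $\Oh(1/s)$, is supported within distance $30s$ of $z_\lambda$, and is orthogonal to affine functions.

Let $\tilde g_\lambda$ be the compactly supported primitive of $g_\lambda$. It has integral zero and total variation $\Oh(1)$. Lemma~\ref{lem:orth}, applied to $s_\lambda^{1/2}g_\lambda$ and to $s_\lambda^{-1/2}\tilde g_\lambda$, gives
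\[
\sum_{\rm regular}s_\lambda c_\lambda(f_0)^2\lesssim\|f_0\|^2,\qquad\sum_{\rm regular}s_\lambda^{-1}c_\lambda(f_1)^2\lesssim\|f_1'\|^2
\]
for all $f_0\in L^2(\R)$ and $f_1\in H^1(\R)$. Here $W_\lambda=\min\{s_\lambda,\ell^2/s_\lambda\}$. Taking the infimum over all splittings $u=f_0+f_1$, we obtain $\sum_{\rm regular}W_\lambda c_\lambda(u)^2\lesssim K_\ell(u)$.

\emph{Step 5: estimate \eqref{eq:anal} for steep generators.}
Let $J_\lambda$ be intervals as in $(*)$. Let $g_\lambda$ be supported in $J_\lambda$, with integral zero and $|g_\lambda|\lesssim1/|J_\lambda|$. For $u=f_0+f_1$ we have
\[
|(u,g_\lambda)|\lesssim\langle f_0\rangle_{J_\lambda}+|J_\lambda|\langle f_1'\rangle_{J_\lambda}.
\]
Lemma~\ref{lem:sparse} therefore gives
\begin{equation}\label{eq:osc}
\sum_{\rm steep}\min\{|J_\lambda|,\ell^2/|J_\lambda|\}\,(u,g_\lambda)^2\lesssim K_\ell(u).
\end{equation}
With $v=P_{2s}u$, a steep coefficient equals
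\[
c_\lambda(u)=[u(x)-u(x')]-[v(x)-v(x')].
\]
We apply \eqref{eq:osc} to each bracket.

Let $I\subset e(x)$ and $I'\subset e(x')$ be the intervals of length $r_\lambda$ with end points $x$ and $x'$. They exist since $r_\lambda\le s$. As $u$ is affine on both, the first bracket equals $Q_Iu(x)-Q_{I'}u(x')$. Since $\delta\le r_\lambda$, this has the form $(u,g_\lambda)$ with $J_\lambda=[x-2r_\lambda,x+2r_\lambda]$. By \eqref{eq:W} and \eqref{eq:osc},
\[
\sum_{\rm steep}W_\lambda[u(x)-u(x')]^2\lesssim K_\ell(u).
\]

For the second bracket, note that $x$ is not a $2s$-anchor and $|x-x'|<s$. By Step 2.2 of Algorithm~\ref{alg:coarsen}, at least one of $x,x'$ is missing from $X_{2s}$. The $2s$-element $[y,y']$ containing both points therefore contains $e(x)$ or $e(x')$, and its length is in $[s,10s)$. Thus
\[
|v(x)-v(x')|\le(\delta/s)\,|v(y)-v(y')|.
\]
The difference $v(y)-v(y')$ has the form $(u,g_\lambda)$ with $J_\lambda=[x-20s,x+20s]$. Moreover $W_\lambda\delta^2/s^2\le\min\{s,\ell^2/s\}$. A second application of \eqref{eq:osc} completes the proof.
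\end{Proof}

\begin{Remark}\label{rem:power}
Theorem~\ref{thm:frame} does not follow by interpolation from the cases $\Psi=1$ and $\Psi=\xi^2$. Take $X=\{0,\epsilon,1/2,1\}$ and fix $\beta\in(0,1)$. The discrete Laplacian has eigenvalues of order $1$ and $1/\epsilon$, and its first eigenfunction tends to the tent function with peak at $1/2$. The hat function at $\epsilon$ stays at a positive $L^2$ angle from that tent. Its energy for the $\beta$-th power of the discrete Laplacian is therefore of order $\epsilon^{-\beta}$. By \eqref{eq:synth}, its true energy is $\lesssim1+\int_\epsilon^1r^{-2\beta}dr=o(\epsilon^{-\beta})$. For the tent function, both energies are of order one. So the relative condition number of the two matrices is unbounded, already with two unknowns.
\end{Remark}

\section{Condition number estimation}

We first remove the restriction to degree one.

\begin{Lemma}\label{lem:hp}
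Let $V_i$ be as in Section 2.2, and let $\mathcal I$ be piecewise linear interpolation at all its Gauss-Lobatto points. Then $\E_\Psi(\mathcal Iv)\simeq\E_\Psi(v)$ for all $v\in V_i$ and all admissible $\Psi$.
\end{Lemma}

\begin{Proof}
By Lemma~\ref{lem:concave} it suffices to treat $K_\ell$. On a cell $e$ of degree $p$, let $Y$ be either the polynomials of degree at most $p$, or the continuous piecewise linear functions on the Gauss-Lobatto mesh. We claim that any splitting $w=f_0+f_1$ of $w\in Y$ can be replaced by a splitting $w=w_0+w_1$ in $Y$ such that
\begin{equation}\label{eq:local}
\|w_0\|_{L^2(e)}^2+\ell^2\|w_1'\|_{L^2(e)}^2\lesssim\|f_0\|_{L^2(e)}^2+\ell^2\|f_1'\|_{L^2(e)}^2 .
\end{equation}

In the piecewise linear case, adjacent gaps are comparable by Lemma~\ref{lem:GL}. Consider the Scott-Zhang projection with nodal values $Q_If(x)$, where $I\subset e$ is a gap adjacent to $x$. It is bounded in $L^2(e)$ and in the $H^1(e)$ seminorm. Apply it to $f_0$ and $f_1$.

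In the polynomial case, rescale to $e=(0,1)$. If $\ell>1/2$, let $w_1$ be the mean of $w$ and use the Poincar\'e inequality. Otherwise put
\[
\mathcal Af(x)=\int_0^1f\big((1-\ell)x+\ell z\big)\,dz .
\]
This is the mean of $f$ over a subinterval of length $\ell$ that contains $x$, and $\mathcal A$ maps $Y$ into $Y$. In $L^2(0,1)$ we have $\|\mathcal Af\|\le\sqrt2\|f\|$. Furthermore $|f-\mathcal Af|\le\ell\mathcal A|f'|$, and
\[
(\mathcal Af)'(x)=(1-\ell)\mathcal A(f')(x)=\frac{1-\ell}{\ell}\big[f((1-\ell)x+\ell)-f((1-\ell)x)\big],
\]
where the last expression is valid for all $f\in L^2$. Hence $\|f-\mathcal Af\|+\ell\|(\mathcal Af)'\|$ is bounded by a constant times $\|f\|$, and also by a constant times $\ell\|f'\|$. The choice $w_1=\mathcal Aw$ proves \eqref{eq:local}.

Now take any splitting $v=f_0+f_1$ on $\R$, and use \eqref{eq:local} on each cell. Then
\[
\mathcal Iv-v=(\mathcal Iw_0-w_0)+(\mathcal Iw_1-w_1)
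\]
cell by cell. The last term vanishes at the end points of every cell, so it belongs to $H^1(\R)$. Lemma~\ref{lem:GL} gives $K_\ell(\mathcal Iv-v)\lesssim K_\ell(v)$, and hence $K_\ell(\mathcal Iv)\lesssim K_\ell(v)$. The same argument, applied to $\mathcal Iv$ and the cellwise inverse of $\mathcal I$, proves the converse.
\end{Proof}

In direction $i$, apply Section 3 to the mesh of all Gauss-Lobatto points. Let $S_i$ be the matrix whose columns are the interior nodal values of the generators, and put $D_i(\Psi)=\mathrm{diag}(\omega_\lambda(\Psi))$. For admissible $\Psi_1,\dots,\Psi_d$, define the preconditioner
\begin{equation}\label{eq:B}
\begin{gathered}
B=SD^{-1}S^T,\qquad S=S_1\otimes\cdots\otimes S_d,\\
D=\sum_{i=1}^dD_1(1)\otimes\cdots\otimes D_i(\Psi_i)\otimes\cdots\otimes D_d(1).
\end{gathered}
\end{equation}
The operator enters only through the diagonal matrix $D$.

\begin{Theorem}\label{thm:cond}
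There is an absolute constant $C_0$ with the following property. Let $V$ be any tensor-product space as in Section 2.2, and let $\Psi_1,\dots,\Psi_d$ be admissible. Let $C$ be the matrix of a quadratic form $\E$ on $V$ that satisfies, with $\gamma_1>0$,
\[
\gamma_1\int_{\R^d}\sum_{i=1}^d\Psi_i(\xi_i)|\hat v|^2d\xi\le\E(v)\le\gamma_2\int_{\R^d}\sum_{i=1}^d\Psi_i(\xi_i)|\hat v|^2d\xi .
\]
Then all eigenvalues of $BC$ lie in $[\gamma_1C_0^{-d},\gamma_2C_0^d]$. In particular,
\[
\kappa(BC)\le C_0^{2d}\gamma_2/\gamma_1 .
\]
\end{Theorem}

\begin{Proof}
Let $A_i(\Psi)$ be the matrix of $\E_\Psi$ on $V_i$, and let $R_i$ be the matrix of the functionals in Theorem~\ref{thm:frame}. By that theorem and Lemma~\ref{lem:hp}, there is an absolute $C_0$ such that
\[
S_iR_i=I,\qquad S_i^TA_i(\Psi)S_i\le C_0D_i(\Psi),\qquad R_i^TD_i(\Psi)R_i\le C_0A_i(\Psi)
\]
for all admissible $\Psi$. The integral in the hypothesis has the matrix
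\[
A=\sum_{i=1}^dA_1(1)\otimes\cdots\otimes A_i(\Psi_i)\otimes\cdots\otimes A_d(1).
\]
Kronecker products preserve inequalities between positive semidefinite matrices, and $R_i$ does not depend on $\Psi$. With $R=R_1\otimes\cdots\otimes R_d$ we therefore obtain
\[
SR=I,\qquad S^TAS\le C_0^dD,\qquad R^TDR\le C_0^dA.
\]
Since $S$ is onto, $B$ is positive definite and $v^TB^{-1}v=\min\{c^TDc:Sc=v\}$. The first inequality bounds this minimum below by $C_0^{-d}v^TAv$. The choice $c=Rv$ bounds it above by $C_0^dv^TAv$. Finally, $\gamma_1A\le C\le\gamma_2A$.
\end{Proof}

\begin{Corollary}\label{cor:step}
For the system \eqref{eq:system}, take $\Psi_i(\xi)=1/d+\sigma_nk_i|\xi|^{2\beta_i}$ for the Riesz operator, and $\Psi_i(\xi)=1/d+\sigma_n|\xi|^{2\beta}$ for the fractional Laplacian. Then
\[
\kappa(BC^n)\le d\,C_0^{2d}
\]
for all tensor-product meshes, degrees and time steps, all $\alpha\in(0,1)$, and all parameters in \eqref{eq:symbols}.
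\end{Corollary}

\begin{Proof}
For the Riesz operator, $\gamma_1=\gamma_2=1$. For the fractional Laplacian, use $d^{-1}\sum_i|\xi_i|^{2\beta}\le|\xi|^{2\beta}\le\sum_i|\xi_i|^{2\beta}$.
\end{Proof}

\begin{Remark}
Theorem~\ref{thm:cond} also covers every nonzero, nonincreasing jump kernel $k\ge0$ on $(0,\infty)$ with $\int_0^\infty\min\{1,y^2\}k(y)dy<\infty$. Indeed,
\[
\int_0^\infty(1-\cos\xi y)k(y)\,dy\simeq\int_0^\infty\min\{1,\xi^2y^2\}k(y)\,dy .
\]
This is checked directly for $k=\one_{(0,r)}$ and follows in general by superposition. The right side is admissible. Thus tempered and finite-horizon operators are included, uniformly in their parameters.
\end{Remark}

Time can be treated as one more coordinate. Let $u_0=0$. Let $V_0$ consist of the continuous piecewise polynomials on any mesh of $[0,T]$, with any degrees, that vanish at $t=0$. We again use the Gauss-Lobatto basis. Consider the Galerkin method with trial and test space $V_0\otimes V$ and bilinear form
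\begin{equation}\label{eq:st}
\int_0^T\big[({}_0^CD_t^\alpha u,v)+\langle\mathcal Lu,v\rangle\big]dt .
\end{equation}
This is the space-time formulation of Li and Xu \cite{LX}. It differs from the scheme behind \eqref{eq:system} in its test functions.

Functions in $V_0$ need not vanish at $T$. To construct the temporal generators, we append a linear cell $(T,T+\epsilon)$ and let $\epsilon\to0$. The proof below shows that this amounts to setting $\epsilon=0$ in all formulas.

\begin{Corollary}\label{cor:spacetime}
Let $\mathbf A$ be the matrix of \eqref{eq:st}. Form $B$ in $d+1$ directions, with the temporal symbol $\Psi_0(\eta)=\cos(\alpha\pi/2)|\eta|^\alpha$ and the spatial symbols $k_i|\xi|^{2\beta_i}$ or $|\xi|^{2\beta}$. Then the ratio of the extreme singular values of $B^{1/2}\mathbf AB^{1/2}$ is at most
\[
d\,C_0^{2d+2}/\cos(\alpha\pi/2).
\]
\end{Corollary}

\begin{Proof}
After extension by zero in space and time, \eqref{eq:st} has the symbol $(\mathrm i\eta)^\alpha+L(\xi)$, where $L$ is given by \eqref{eq:symbols}. Its real part is $\Psi_0(\eta)+L(\xi)$, and its modulus is at most the real part divided by $\cos(\alpha\pi/2)$. So the symmetric part $H$ of $\mathbf A$ satisfies
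\begin{equation}\label{eq:sector}
v^T\mathbf Av=\|v\|_H^2,\qquad|w^T\mathbf Av|\le\|v\|_H\|w\|_H/\cos(\alpha\pi/2).
\end{equation}

Let $H_\epsilon$ be the matrix of the symbol $\Psi_0+L$ on the mesh with the appended cell, and let $B_\epsilon$ be its preconditioner. By Theorem~\ref{thm:cond}, the eigenvalues of $B_\epsilon H_\epsilon$ lie in $[C_0^{-d-1}/d,C_0^{d+1}]$. The appended piece of the last basis function has squared $L^2$ norm proportional to $\epsilon$. Its $\Psi_0$-energy is finite and proportional to $\epsilon^{1-\alpha}$. Hence $H_\epsilon\to H$.

All nodes are anchors at scales below the smallest original gap. Only finitely many scales therefore matter, and every comparison in Algorithm~\ref{alg:coarsen} and Definition~\ref{def:gen} has a fixed outcome for small $\epsilon$. The nodal values of the generators converge. So do the weights \eqref{eq:weight}, because $r^{-\alpha}$ is integrable at zero. Thus $B_\epsilon$ has a limit $B$, and $BH$ obeys the same eigenvalue bounds. The claim follows from \eqref{eq:sector}.
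\end{Proof}

Consequently, conjugate gradients for $\mathbf A^TB\mathbf A$, preconditioned by $B$, reach relative error $\varepsilon$ in the norm of that matrix in $\Oh_d((1-\alpha)^{-1}\log(2/\varepsilon))$ iterations.

\section{Complexity evaluation}

We count operations in exact arithmetic, with unit cost for powers, logarithms and integer parts. The coordinates of the Gauss-Lobatto points are taken as given. No count below depends on the ratio of the largest to the smallest cell.

\begin{Algorithm}\label{alg:apply} Multiplication of a coefficient vector $(b_\lambda)$ by $S_i$.
\begin{description}
\item[Step 1] Assign the value zero to the two end points.
\item[Step 2] For each scale $s$ that has generators, in decreasing order, do the following.
\begin{description}
\item[2.1] Assign values to $X_s\setminus X_{2s}$ by linear interpolation from $X_{2s}$.
\item[2.2] For each generator of scale $s$, add $b_\lambda\psi_\lambda(x)$ at the one or two points $x\in X_s$ where it is nonzero.
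\end{description}
\end{description}
\end{Algorithm}

\begin{Theorem}\label{thm:cost}
Let $M_i=\dim V_i+1$. The generators in direction $i$ can be constructed by one sort of $M_i-1$ items and $\Oh(M_i)$ further operations. Given the weights \eqref{eq:weight}, the matrix $B$ can be applied in $\Oh_d(N)$ operations. For the symbols of Corollary~\ref{cor:step}, computing the weights also takes $\Oh_d(N)$ operations.
\end{Theorem}

\begin{Proof}
Sort the interior nodes by the scale at which they expire, and then by position. Store $X_s$ as a doubly linked list, and keep an ordered list of its free points. Step 2 of Algorithm~\ref{alg:coarsen} only has to visit free and expiring points, and scales with neither are skipped. By Lemma~\ref{lem:mesh}, there are at most $3M_i$ visits in total, and each inspects $\Oh(1)$ neighbors.

Algorithm~\ref{alg:apply} performs $M_i-1$ interpolations and at most $10M_i$ updates. Transposing these operations and reversing their order applies $S_i^T$. Kronecker products are applied one direction at a time, and all intermediate arrays have at most $\prod_i5M_i\le10^dN$ entries. The last assertion follows from \eqref{eq:powerweight}.
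\end{Proof}

It remains to multiply by the dense stiffness matrix. We use the interpolation form of the fast multipole method \cite{GR,Borm}. What has to be checked is that both its cost and its relative error in energy are independent of the mesh.

\begin{Lemma}\label{lem:fmm}
Let $A$ be the matrix of the symbol $|\xi|^{2\beta}$, $\beta\in(0,1]$, for linear elements on any mesh of an interval with $M$ cells. For $\varepsilon\in(0,1/2)$ there is a symmetric matrix $\tilde A$ with $(1-\varepsilon)A\le\tilde A\le(1+\varepsilon)A$. Given the output of Algorithm~\ref{alg:coarsen}, it can be set up and applied in $\Oh(M\log^2(1/\varepsilon))$ operations.
\end{Lemma}

\begin{Proof}
For $\beta=1$, $A$ is tridiagonal. For $\beta<1$, the energy is a positive multiple of
\begin{equation}\label{eq:gagliardo}
\iint_{\R^2}(u(x)-u(y))^2k(x,y)\,dx\,dy,\qquad k(x,y)=|x-y|^{-1-2\beta}.
\end{equation}
The part outside $[a,b]^2$ gives a tridiagonal matrix with elementary entries, which we keep.

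\emph{Partition of $[a,b]^2$.} The distinct $s$-elements of all scales form a tree with fewer than $2M$ vertices, whose leaves are the cells. Call the other vertices clusters. A cluster $E$ has a unique scale $s(E)=s$ such that it is a $2s$-element but not an $s$-element. By Lemma~\ref{lem:mesh}, $|E|<10s(E)$ and $E$ has $\Oh(1)$ children.

Start from the pair $([a,b],[a,b])$. Accept a pair $(E,F)$ as a block if each cluster among $E,F$ has length at most $\mathrm{dist}(E,F)$. In particular, a pair of cells is always accepted. Otherwise let $s$ be the largest scale of a cluster in the pair, replace each member of that scale by its children, and recurse.

By induction, both members of a pair that is split at scale $s$ are $2s$-elements. Their distance is less than $10s$. For a given cluster of scale $s$, Lemma~\ref{lem:mesh} leaves only $\Oh(1)$ possible partners. Hence the recursion produces a symmetric partition into $\Oh(M)$ blocks in $\Oh(M)$ operations.

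\emph{Approximation.} On each block, let $\tilde k$ be the Chebyshev interpolant of $k$, of degree $q$, in each variable that ranges over a cluster. Suppose $\mathrm{dist}(y,E)\ge|E|$. Then $k(\cdot,y)$ extends analytically to the disc of radius $|E|$ about the midpoint of $E$, and its modulus there is at most $64\min_Ek(\cdot,y)$. This disc contains the Bernstein ellipse with parameter $3$, so interpolation in one variable has relative error $\Oh(3^{-q})$.

If both members are clusters, then $k$ varies by a bounded factor on the block, and the second interpolation costs only a Lebesgue constant $\Oh(1+\log q)$. Thus $|\tilde k-k|\le\varepsilon k$ everywhere for some $q=\Oh(\log(1/\varepsilon))$. The integrand in \eqref{eq:gagliardo} is nonnegative, so replacing $k$ by $\tilde k$ gives a symmetric matrix $\tilde A$ with the required bounds.

\emph{Evaluation.} A block of two cells contributes an elementary matrix of order at most four. By symmetry, the other blocks contribute to the bilinear form a multiple of
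\[
\sum_{(E,F)}\int_Ev(x)\Big[u(x)\int_F\tilde k(x,y)\,dy-\int_F\tilde k(x,y)u(y)\,dy\Big]dx .
\]
If $F$ is a cluster, the inner integrals need only the moments of $1$ and $u$ on $F$ up to degree $q$. These are accumulated upward in the tree. If $E$ is a cluster, the inner integrals are polynomials of degree $q$ on $E$. These are accumulated downward and integrated on the cells. If one member is a cell, the integrals over it pair a polynomial of degree at most two with $k$ at an interpolation point, and are elementary. Each block and each vertex costs $\Oh(q^2)$ operations.
\end{Proof}

\begin{Theorem}\label{thm:solver}
Let $\mathcal L$ be the Riesz operator, let all degrees equal one, and let $\varepsilon\in(0,1/2)$. On any tensor-product mesh, given $G^n$, a vector $U$ with
\[
\|U-U^n\|_{C^n}\le\varepsilon\|U^n\|_{C^n}
\]
can be computed in $\Oh_d(N\log^3(1/\varepsilon))$ operations, apart from the sorts in Theorem~\ref{thm:cost}. These sorts are done once for all time steps. The constant is independent of the mesh, $\tau_n$, $\alpha$, $\beta_i$ and $k_i$.
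\end{Theorem}

\begin{Proof}
The matrix $C^n$ is a sum of Kronecker products of tridiagonal mass matrices and one-dimensional stiffness matrices. Replace the latter using Lemma~\ref{lem:fmm} with tolerance $\varepsilon/4$. The result $\tilde C$ satisfies $(1-\varepsilon/4)C^n\le\tilde C\le(1+\varepsilon/4)C^n$. Hence
\[
\|\tilde C^{-1}G^n-U^n\|_{C^n}\le(\varepsilon/3)\|U^n\|_{C^n}.
\]
By Theorem~\ref{thm:cond}, $\kappa(B\tilde C)\le2C_0^{2d}$. Preconditioned conjugate gradients, started from zero, therefore reach relative error $\varepsilon/4$ in the $\tilde C$-norm in $\Oh_d(\log(1/\varepsilon))$ iterations. The triangle inequality gives the stated accuracy. By Theorem~\ref{thm:cost} and Lemma~\ref{lem:fmm}, each iteration costs $\Oh_d(N\log^2(1/\varepsilon))$ operations.
\end{Proof}

\section{Conclusion}

On every partition of an interval, one multilevel generating system of linear size is stable in all admissible energies, with absolute constants. It yields a linear-cost preconditioner for the CR-FDE on every tensor-product mesh of a box. The condition number is uniform in the degrees, the orders and the time step. The all-at-once Galerkin system is preconditioned in the same way, at the price of a factor $1/\cos(\alpha\pi/2)$.

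The construction uses the node coordinates, so it is not purely algebraic. The complete operation count is proved for the Riesz operator with multilinear elements, and it excludes the assembly of the history term. For higher degrees, and for the fractional Laplacian with $d\ge2$, we bound the number of iterations and the cost of the preconditioner, but not the cost of a matrix-vector product. We have not evaluated $C_0$ or carried out numerical experiments. Anisotropic meshes without tensor-product structure are not covered.

\end{document}
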